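\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsfonts,amssymb,amsthm}

\DeclareMathOperator{\cocl}{\overline{co}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbD}{\mathbb{D}}

\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Time-varying Projected Dynamical Systems\\ without Rate Bounds or Full-Rank Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
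\maketitle

\begin{abstract}
Hauswirth, Suboti\'c, Bolognani, Hug and D\"orfler proved that a projected dynamical system has Krasovskii solutions if its domain contracts at a bounded rate, and they verified this for constraints of full rank. We extend their theorem to smooth constraints that may lose rank through arbitrary singularities of finite type, and we assume nothing about the rate. Solutions then exist for all vector fields and initial conditions if and only if no isolated point of the domain disappears. The reason is that the contraction rate, although unbounded, is automatically integrable. For singularities of multiplicity $m$, it suffices that the constraints be $C^{m-1,1}$ in time, and the rate lies in $L^q$ for all $q<m/(m-1)$. Both thresholds are sharp. A two-bus power system illustrates which losses of rank obstruct trajectories and which do not.
\end{abstract}

\section{Introduction}
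When an optimization algorithm runs in closed loop with a physical plant, conservation laws and saturation confine the state to a set that moves with the external inputs. Hauswirth et al.~\cite{HSBHD} model this situation by a projected dynamical system on a time-varying domain. Their main theorem provides Krasovskii solutions if the domain has a closed graph and is \emph{forward Lipschitz continuous}.

The difficulty lies in the last assumption. For a domain given by constraints, it is obtained in~\cite{HSBHD} from linear independence of the active gradients, and it can fail as soon as a connected domain splits in two. In power systems such losses of rank are operating points of infinite sensitivity, and~\cite{HSBHD} leaves open the characterization of the regimes in which trajectories cease to exist.

Related existence results are of three kinds. The first postulates a rate: the domain moves in a Lipschitz or absolutely continuous way, possibly in a one-sided sense. This is the setting of viability theory for tubes~\cite{FPR,FP} and of sweeping processes with general closed sets~\cite{Ben,CG,Thi}. The second allows merely continuous motion, but requires prox-regular sets with an interior condition and gives solutions of bounded variation~\cite{RS}. The third requires the domain to be tame (e.g., semialgebraic) jointly in state and time. For such domains, Daniilidis and Drusvyatskiy~\cite{DD} prove that the rate is integrable and solve the unforced sweeping process piecewise. Bivas and Ribarska~\cite{BR} solve the projected system without convexification if the domain is both tame and Lipschitz. Tameness in time rules out inputs that cross a critical value infinitely often in finite time.

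In this paper we treat constraints that are smooth in the state, depend on any number of smooth inputs, and have singularities of \emph{finite type}. This condition concerns each instant separately, and it fails only in infinite codimension~\cite{Tou,Wall}. Such domains need not be Lipschitz, prox-regular or tame, and their topology may change infinitely often. We show that the only obstruction to existence is an isolated feasible point that disappears. The domain may in addition contain an arbitrary forward Lipschitz part, so that the theorem of~\cite{HSBHD} is a special case.

The main step is an integrable bound on the speed of a zero set that holds simultaneously at all of its regular points. For the roots of a polynomial in one variable, this is a theorem of Parusi\'nski and Rainer~\cite{PR}, which we use. We pass to sets of any dimension by a maximum principle: the largest speed is controlled by the average speed of the finitely many complex points with a prescribed normal. The idea of testing gradient inequalities on such polar points goes back to Teissier~\cite{Tei}. The last step, from an integrable rate to trajectories, adapts known viability arguments~\cite{FPR,FP}.

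Section~\ref{sec:prelim} defines the class of domains and derives the integrability of their rate. Section~\ref{sec:pds} states and proves the existence theorem, and Section~\ref{sec:ps} applies it to a power system. The local estimates are proved in the appendix.

\section{Preliminaries \& Foundational Results}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm on $\bbR^n$ or $\bbC^n$, $\bbB$ for the closed unit ball of $\bbR^n$, and $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$. A map is $C^{k,1}$ if its $k$-th derivative is locally Lipschitz. A \emph{domain} is a set-valued map $\calX:\bbR\rightrightarrows\bbR^n$, possibly with empty values, whose graph $\gph\calX=\{(x,t)\,|\,x\in\calX(t)\}$ is closed. Consequently, $d(x,\calX(t))$ is lower semicontinuous in $(x,t)$.

\subsection{Forward absolute continuity}
Following~\cite{HSBHD}, the \emph{temporal tangent cone} $T^t_x\calX$ consists of all limits of $(x_k-x)/\delta_k$ with $\delta_k\to0^+$ and $x_k\in\calX(t+\delta_k)$. A domain is \emph{forward Lipschitz} with constant $L$ if, for each $t$, one has $\calX(t)\subset\calX(t+\delta)+\delta L\bbB$ for all small $\delta>0$. We use a local version of the one-sided absolute continuity of~\cite{FP}.

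\begin{definition}[Forward absolute continuity]
A domain $\calX$ is \emph{forward absolutely continuous} if for every $R>0$ there is a non-negative \emph{rate} $\ell_R\in L^1([-R,R])$ such that
\[ d(x,\calX(t))\le\int_s^t\ell_R \]
whenever $-R\le s\le t\le R$, $x\in\calX(s)\cap R\bbB$ and $\int_s^t\ell_R\le1$.
\end{definition}

A forward Lipschitz domain has the rate $L$. Indeed, the set of $\tau\in[s,t]$ with $d(x,\calX(\tau))\le L(\tau-s)$ is closed, and its maximum cannot be smaller than $t$. For any rate, Bolzano--Weierstrass shows that at each Lebesgue point $t$ of $\ell_R$,
\begin{equation}\label{eq:nonempty}
T^t_x\calX\cap\ell_R(t)\bbB\ne\emptyset\quad\text{for all }x\in\calX(t)\cap R\bbB .
\end{equation}

\begin{definition}[Dead end]
A point $(x,t)\in\gph\calX$ is a \emph{dead end} if there is $\epsilon>0$ such that $\calX(\tau)\cap(x+\epsilon\bbB)=\emptyset$ for all $\tau\in(t,t+\epsilon)$.
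\end{definition}

No continuous feasible curve starts at a dead end. This obstruction also appears in~\cite[Sec.~6]{DD}.

\subsection{Constraints of finite type}
Let $x$ be a zero of a $C^\infty$ map $Q:\bbR^n\to\bbR^p$. We call it \emph{regular} if $\nabla Q(x)$ has rank $p$, and \emph{degenerate} otherwise. In the ring of formal power series at $x$, consider
\begin{itemize}
\item the ideal $\mathcal I$ generated by the components of $Q$ and the $p\times p$ minors of $\nabla Q$, and
\item for a vector $a$, the ideal $\mathcal I_a$ generated by the components of $Q$ and the $(p+1)\times(p+1)$ minors of $\left[\begin{smallmatrix}\nabla Q\\ a^T\end{smallmatrix}\right]$.
\end{itemize}
If there are no minors of the required size, only the components are used. The zero has \emph{finite type} if $\mathcal I$ has finite codimension~\cite{Mat,Wall}. Its (polar) \emph{multiplicity} is the smallest codimension of $\mathcal I_a$ over $a\in\bbR^n$. Since $\mathcal I_a\subset\mathcal I$, finite multiplicity implies finite type.

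A regular zero has multiplicity at most $1$. For $n=p=1$ the multiplicity is the order of vanishing. For analytic $Q$, finite type means that all other complex zeros near $x$ are regular.

We study domains of the form
\begin{equation}\label{eq:basic}
\calX(t)=\{x\,|\,h(x,w(t))=0,\ g(x,w(t))\le0\},
\end{equation}
where $h$ and $g$ are vector-valued $C^\infty$ maps and $w:\bbR\to\bbR^d$ is an input. Let $\mathbf I(x,t)$ be the set of active inequalities. For an index set $I$, let $G_I(x,t)$ stack $h(x,w(t))$ and the $g_i(x,w(t))$ with $i\in I$.

\begin{definition}[Admissible domain]
The domain~\eqref{eq:basic} has \emph{finite type} if $w$ is $C^\infty$ and $x$ is a zero of finite type of $G_I(\cdot,t)$ for all $(x,t)\in\gph\calX$ and $I\subset\mathbf I(x,t)$. It has \emph{order $m$}, where $m\ge2$, if $w$ is $C^{m-1,1}$ and all these zeros have multiplicity at most $m$. In either case it is \emph{admissible}.
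\end{definition}

For a $C^1$ map $G(x,t)$, put
\[ V_G(x,t):=\{v\,|\,\nabla_xG(x,t)v+\nabla_tG(x,t)=0\}. \]
A point $x$ of the set~\eqref{eq:basic} is \emph{regular} if it is a regular zero of $G_I(\cdot,t)$ for $I=\mathbf I(x,t)$. In that case, by the implicit function theorem, each $v\in V_{G_I}(x,t)$ is the velocity of a $C^1$ curve $\gamma(\tau)\in\calX(\tau)$ with $\gamma(t)=x$. If $G_I$ has no components, the point is regular and $V_{G_I}=\bbR^n$.

The next proposition is the core of the paper. It and its complement, Proposition~\ref{prop:whitney}, are proved in the appendix.

\begin{prop}\label{prop:key}
Let $G(x,t)=\Gamma(x,w(t))$ with $\Gamma$ of class $C^\infty$, and let $x_0$ be a zero of $G(\cdot,t_0)$. Assume that either
\begin{itemize}
\item[(A)] $x_0$ has multiplicity at most $m$, $m\ge2$, and $w$ is $C^{m-1,1}$, or
\item[(B)] $x_0$ has finite type and $w$ is $C^\infty$.
\end{itemize}
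Then there are a neighborhood $U\times J$ of $(x_0,t_0)$ with $J$ a compact interval, a function $\ell\in L^1(J)$, and finitely many absolutely continuous curves $z_j:J\to\bbR^n$ such that:
\begin{itemize}
\item[(i)] for every $t\in J$, each degenerate zero of $G(\cdot,t)$ in $U$ is one of the points $z_j(t)$;
\item[(ii)] for almost every $t\in J$, all regular zeros $x\in U$ of $G(\cdot,t)$ satisfy $d(0,V_G(x,t))\le\ell(t)$.
\end{itemize}
In case (A), $\ell$ and the $\dot z_j$ lie in $L^q$ for all $1\le q<m/(m-1)$.
\end{prop}

\begin{prop}\label{prop:whitney}
In Proposition~\ref{prop:key}, $U$ and $J$ can be chosen with the following property. If $x(\cdot)$ is absolutely continuous, then for almost every $t\in J$ with $x(t)\in U$ and $G(x(t),t)=0$, one has $d(\dot x(t),V_G(y,t))\to0$ as $y\to x(t)$ through zeros of $G(\cdot,t)$.
\end{prop}

To allow piecewise definitions, we consider unions
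\begin{equation}\label{eq:union}
\calX=\calX_0\cup\calX_1\cup\dots\cup\calX_N,
\end{equation}
where $\calX_0$ is any forward absolutely continuous domain, possibly empty, and $\calX_1,\dots,\calX_N$ are admissible. A dead end of one piece need not be a dead end of the union.

\begin{thm}\label{thm:rate}
Let $\calX$ be of the form~\eqref{eq:union}. If $(x,t)$ is a dead end, then $x$ is an isolated point of $\calX(t)$. If there are no dead ends, then $\calX$ is forward absolutely continuous. If in addition $\calX_0$ is forward Lipschitz and the other pieces have order $m$, the rates can be chosen in $L^q$ for all $1\le q<m/(m-1)$.
\end{thm}

\begin{proof}
Fix $R>0$. For $i\ge1$, apply Proposition~\ref{prop:key} at each point of the compact set $\gph\calX_i\cap((R+2)\bbB\times[-R,R])$ to every $G_I$ with $I$ contained in the active set. At nearby points no other inequality is active. Take a finite subcover, and extend the resulting curves $z_j$ by constants and the functions $\ell$ by zero. Let $L(\cdot)$ be the sum of all these $\ell$, all $\|\dot z_j\|$, and the rate of $\calX_0$ for the radius $R+2$. Then $L$ has the asserted integrability. For $|\tau|\le R$, each $x\in\calX(\tau)\cap(R+2)\bbB$
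\begin{itemize}
\item[1)] belongs to $\calX_0(\tau)$, or
\item[2)] equals some $z_j(\tau)$, or
\item[3)] lies on a feasible $C^1$ curve defined near $\tau$.
\end{itemize}
For $\tau$ outside a fixed null set, the curve in 3) can be chosen with speed at most $L(\tau)$ at time $\tau$.

Points of kinds 1) and 3) are not dead ends. For fixed $\tau$, the dead ends therefore form a locally finite subset of $\calX(\tau)$. By definition this subset is relatively open, so its points are isolated.

Now assume that there are no dead ends. Let $-R\le s<t\le R$, $\int_s^tL\le1$ and $y\in\calX(s)\cap R\bbB$. On $[s,t]$ define
\[ \nu(\tau):=\min\{2,d(y,\calX(\tau))\},\qquad \mu(\tau):=\min_{[\tau,t]}\nu . \]
The function $\mu$ is non-decreasing, with $\mu(s)=0$ and $\mu(t)=\nu(t)$. It is left continuous because $\nu$ is lower semicontinuous. The absence of dead ends gives $\inf_{(\tau,t]}\nu\le\nu(\tau)$, so $\mu$ is also right continuous.

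Let $E:=\{\tau\in[s,t)\,|\,\nu(\tau)=\mu(\tau)<2\}$. If $\tau\in[s,t)\setminus E$, then $\mu$ is constant on a right neighborhood of $\tau$. Hence, outside $E$, $\mu$ takes only countably many values and $\dot\mu=0$ almost everywhere. We cover $E$ according to the kind of a point of $\calX(\tau)$ nearest to $y$.

Kind 1) gives the set $E_0$ of times with $\mu(\tau)=d(y,\calX_0(\tau))$. Kind 2) gives the sets $E_j$, $j\ge1$, of times with $\mu(\tau)=\|y-z_j(\tau)\|$. If $\tau<\tau'$ lie in the same $E_j$, $j\ge0$, then
\[ 0\le\mu(\tau')-\mu(\tau)\le\int_\tau^{\tau'}L . \]
Thus $\mu$ maps null subsets of $E_j$ to null sets. Since $E_j$ has only countably many isolated points, we also get $\dot\mu\le L$ almost everywhere on $E_j$.

At any remaining $\tau\in E$, the curve $\gamma$ from 3) yields
\[ \mu(\tau+\delta)\le\|y-\gamma(\tau+\delta)\|\le\mu(\tau)+\delta\|\dot\gamma(\tau)\|+o(\delta). \]
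Again $\dot\mu\le L$ almost everywhere. Moreover, these times are covered by the sets of $\tau$ such that $\mu(\tau+\delta)\le\mu(\tau)+k\delta$ for $0\le\delta\le\min\{1/k,t-\tau\}$, where $k\in\mathbb N$. The restriction of $\mu$ to each such set is locally Lipschitz.

Altogether, the continuous monotone function $\mu$ maps null sets to null sets. By the Banach--Zarecki theorem it is absolutely continuous. Therefore $\nu(t)\le\int_s^tL\le1$, and so $d(y,\calX(t))\le\int_s^tL$.
\end{proof}

\begin{example}\label{ex:parabola}
The domain $\{x\in\bbR^2\,|\,0\le x_2\le x_1^2-t\}$ is not forward Lipschitz, and its temporal tangent cone at $(0,0)$ is empty~\cite[Ex.~1]{HSBHD}. It has order $2$ and no isolated points, so it is forward absolutely continuous.

For a non-tame example, let $\calX(t)=\{x\,|\,P(x,t)\le0\}$, where $P$ is $\sum_i\pm x_i^k$, $k\ge2$, plus terms of lower degree whose coefficients are arbitrary $C^\infty$ functions of $t$. Each $P(\cdot,t)$ has finitely many complex critical points. Hence $\calX$ has finite type, however the coefficients oscillate.
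\end{example}

\section{Projected Dynamical Systems}\label{sec:pds}
By a \emph{vector field} we mean a map $f:\bbR^n\times\bbR\to\bbR^n$ that is measurable for the product of the Borel and Lebesgue $\sigma$-algebras and satisfies, for every $R$, a bound $\|f(x,t)\|\le\beta_R(t)$ on $R\bbB$ with $\beta_R$ locally integrable. As in~\cite{HSBHD}, let $\Pi_\calX f(x,t)$ be the set of points of $T^t_x\calX$ nearest to $f(x,t)$, and let
\[ K[\Pi_\calX f](x,t):=\bigcap_{\epsilon>0}\cocl\,\Pi_\calX f(x+\epsilon\bbB,t). \]

\begin{definition}[Krasovskii solution]
A \emph{Krasovskii solution} of
\begin{equation}\label{eq:pds}
\dot x\in\Pi_\calX f(x,t),\qquad x(t_0)=x_0
\end{equation}
is a locally absolutely continuous curve $x:[t_0,T)\to\bbR^n$, $T>t_0$, with $x(t_0)=x_0$, $x(t)\in\calX(t)$ for all $t$, and $\dot x(t)\in K[\Pi_\calX f](x(t),t)$ for almost all $t$.
\end{definition}

\begin{thm}[Existence of Krasovskii solutions]\label{thm:main}
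For a domain of the form~\eqref{eq:union}, the following are equivalent:
\begin{itemize}
\item[(a)] $\calX$ has no dead end;
\item[(b)] $\calX$ is forward absolutely continuous;
\item[(c)] for every vector field $f$ and every $(x_0,t_0)\in\gph\calX$, problem~\eqref{eq:pds} has a Krasovskii solution such that $T=\infty$ or $\|x(t)\|\to\infty$ as $t\to T$.
\end{itemize}
They hold, in particular, if no set $\calX(t)$ has an isolated point. When they hold, every Krasovskii solution has the following properties.
\begin{itemize}
\item[(i)] It extends to $[t_0,\infty)$ if $\calX_0$ is forward Lipschitz, $\calX_1,\dots,\calX_N$ are bounded on bounded time intervals, and $\|f(x,t)\|\le\beta(t)(1+\|x\|)$ with $\beta$ locally integrable.
\item[(ii)] Its velocity is locally in $L^q$ for all $1\le q<m/(m-1)$ if $\calX_0$ is forward Lipschitz, $\calX_1,\dots,\calX_N$ have order $m$, and $f$ is locally bounded.
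\item[(iii)] It needs no convex hull if $\calX_0$ is empty and $f$ is continuous in $x$. That is, for almost every $t$ there are $y_k\to x(t)$ and $v_k\in\Pi_\calX f(y_k,t)$ with $v_k\to\dot x(t)$.
\end{itemize}
\end{thm}

For $N=0$, statements (c) and (i) contain~\cite[Thm.~2]{HSBHD}. There $f$ is Lipschitz in $x$ and measurable in $t$, and local integrability of $f(0,\cdot)$ is used implicitly. The next two examples show that the hypotheses cannot simply be relaxed.

\begin{example}[Smoothness in time]
We adapt examples of Ghisi and Gobbino~\cite{GG}. Let $\calX(t)=\{x\in\bbR\,|\,x^m=w(t)\}$, so that all multiplicities are at most $m$. For $w(t)=t$, a solution from $(0,0)$ has $|x(t)|=t^{1/m}$. Hence (ii) fails for $q=m/(m-1)$.

Next, let $\chi\ge0$ be a non-zero smooth function supported in $(0,1)$. Put $\delta_k=1/(k\log^2k)$, $t_k=\sum_{j>k}\delta_j$, and
\[ w(t)=\sum_{k\ge3}(k\log k)^{-m}\chi\big((t-t_k)/\delta_k\big). \]
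Since $\delta_k^{1-\alpha}\log^mk\to0$, the input is $C^{m-1,\alpha}$ for every $\alpha<1$. There are no dead ends. However, $|x|=w^{1/m}$ has infinite variation on every interval $[0,\epsilon]$, so no solution starts at $(0,0)$.
\end{example}

\begin{example}[Finite type]\label{ex:spiral}
Let $\calX(t)\subset\bbR^2$ be defined by
\[ x_1^2+x_2^2=t^2,\quad e^{-1/t^2}\big(x_1\sin\tfrac1t-x_2\cos\tfrac1t\big)=0, \]
with the second constraint equal to zero at $t=0$. The constraints are polynomials with $C^\infty$ coefficients, and $(0,0)$ is the only degenerate point. The domain consists of the two spirals $\pm t(\cos\frac1t,\sin\frac1t)$. It has no dead ends, but the spirals have infinite length near $t=0$, so no solution starts at $(0,0)$. Thus finite type cannot be replaced by finiteness of the set of real degenerate points.
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}
Clearly (c) implies (a). Theorem~\ref{thm:rate} shows that (a) implies (b) and gives the statement on isolated points. We assume (b) and construct a solution by an Euler scheme in the manner of~\cite{FPR,FP}. We give the details because $K$ regularizes in $x$ only.

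Fix $R>1+\max\{\|x_0\|,|t_0|\}$ and put $\kappa:=2\beta_R+\ell_R+1$. By~\eqref{eq:nonempty}, for almost every $\tau\in[-R,R]$,
\begin{equation}\label{eq:bound}
\emptyset\ne\Pi_\calX f(y,\tau)\subset(\kappa(\tau)-1)\bbB\quad\forall y\in\calX(\tau)\cap R\bbB .
\end{equation}
Choose $t_1\in(t_0,t_0+1]$ with $\int_{t_0}^{t_1}\kappa\le1$.

\emph{Support functions.} Enumerate all pairs $(B_i,\xi_i)$, where $B_i\subset R\bbB$ is an open ball with rational center and radius and $\xi_i$ belongs to a countable dense set of unit vectors. Let $\eta_i(\tau)$ be the supremum of $-\kappa(\tau)$ and of all $\langle\xi_i,v\rangle$ with $v\in\Pi_\calX f(B_i,\tau)$.

These functions are measurable. Indeed,
\[ d(v,T^\tau_y\calX)=\liminf_{\delta\to0^+}\frac{d(y+\delta v,\calX(\tau+\delta))}{\delta} \]
is a Borel function of $(y,\tau,v)$, because the minimum of the quotient over a compact range of $\delta>0$ is lower semicontinuous. The graph of $\Pi_\calX f$ is given by $d(v,T^\tau_y\calX)=0$ and $\|v-f(y,\tau)\|=d(f(y,\tau),T^\tau_y\calX)$, so it is product measurable. Projections of product measurable sets to the time axis are Lebesgue measurable~\cite[Thm.~III.23]{CV}, which proves the claim. By~\eqref{eq:bound}, $|\eta_i|\le\kappa$ almost everywhere.

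Let $\mathcal N$ be a null set outside which~\eqref{eq:bound} holds and $\tau$ is a Lebesgue point of $\kappa$ and of all $\eta_i$. For $k\in\mathbb N$ choose an open set $O_k\supset\mathcal N$ with $\int_{O_k\cap[t_0,t_1]}\kappa\le1/k$. Then $\epsilon_k:=1/k+2\kappa\mathbf 1_{O_k}$ tends to zero in $L^1([t_0,t_1])$.

\emph{One step.} For $\tau\in[t_0,t_1)$ and $y\in\calX(\tau)\cap R\bbB$, there are $\tau'\in(\tau,t_1]$ with $\tau'-\tau\le1/k$ and $y'\in\calX(\tau')$ such that
\begin{equation}\label{eq:step}
\|y'-y\|\le\int_\tau^{\tau'}\!\kappa,\qquad\langle\xi_i,y'-y\rangle\le\int_\tau^{\tau'}\!(\eta_i+\epsilon_k),
\end{equation}
the latter for all $i\le k$ with $y\in B_i$. If $\tau\notin\mathcal N$, pick $v\in\Pi_\calX f(y,\tau)$. Along a sequence $\delta\to0^+$ there are points $y'=y+\delta v+o(\delta)$ in $\calX(\tau+\delta)$, and these satisfy~\eqref{eq:step} for small $\delta$. If $\tau\in\mathcal N$, choose $\tau'$ with $[\tau,\tau']\subset O_k$ and let $y'$ be a point of $\calX(\tau')$ nearest to $y$. Then~\eqref{eq:step} follows from (b), since $\eta_i+\epsilon_k\ge\kappa$ on $O_k$.

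\emph{Passage to the limit.} Starting from $(x_0,t_0)$, repeat this step by transfinite recursion. At a limit ordinal the nodes converge by the first inequality in~\eqref{eq:step}, and the limit lies in $\gph\calX$. All nodes stay in $x_0+\bbB$. As time increases strictly, $t_1$ is reached after countably many steps. Interpolating each step with velocity proportional to $\kappa$ gives an absolutely continuous curve $x_k$ through the nodes with $\|\dot x_k\|\le\kappa$.

By Arzel\`a--Ascoli, a subsequence converges uniformly to an absolutely continuous curve $x$, which is feasible because $\gph\calX$ is closed. Suppose that $x([s,t])\subset B_i$. Summing~\eqref{eq:step} over the steps contained in $[s,t]$ and letting $k\to\infty$ gives $\langle\xi_i,x(t)-x(s)\rangle\le\int_s^t\eta_i$. Hence, for almost every $\tau$, we have $\langle\xi_i,\dot x(\tau)\rangle\le\eta_i(\tau)$ for all $i$ with $x(\tau)\in B_i$. For these $i$, \eqref{eq:bound} shows that $\eta_i(\tau)$ is the support function of the non-empty bounded set $\Pi_\calX f(B_i,\tau)$ in the direction $\xi_i$. Thus $\dot x(\tau)\in\cocl\Pi_\calX f(B_i,\tau)$ for arbitrarily small balls containing $x(\tau)$, and $x$ is a Krasovskii solution.

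\emph{Continuation.} By Zorn's lemma, every solution has a maximal extension, defined on some $[t_0,T)$. For every $R$, \eqref{eq:bound} gives
\begin{equation}\label{eq:speed}
\|\dot x(t)\|\le2\beta_R(t)+\ell_R(t)
\end{equation}
for almost all $|t|\le R$ with $\|x(t)\|<R$. Suppose that $T<\infty$ and $\liminf_{t\to T}\|x(t)\|<\infty$. Then~\eqref{eq:speed} with $R$ large shows that $x$ stays bounded and is absolutely continuous up to $T$. Its limit lies in $\calX(T)$, so it can be continued, a contradiction. This proves (c).

\emph{Properties (i)--(iii).} In case (i), on a bounded time interval, $\calX$ coincides with $\calX_0$ outside a large ball. There $\|\dot x\|\le L+2\beta(1+\|x\|)$, where $L$ is the constant of $\calX_0$, and Gronwall's inequality excludes finite escape. Property (ii) follows from~\eqref{eq:speed} and Theorem~\ref{thm:rate}.

For (iii) we use the strict convexity argument of~\cite{BR}. We claim that for almost every $t$,
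\begin{equation}\label{eq:lsc}
d(\dot x(t),T^t_y\calX)\to0\quad\text{as }y\to x(t),\ y\in\calX(t).
\end{equation}
For $y=x(t)$ the distance is zero. By Proposition~\ref{prop:key}(i), any other $y$ close to $x(t)$ is a regular point of a piece that contains $x(t)$. Its active set $I$ is contained in $\mathbf I(x(t),t)$, and $V_{G_I}(y,t)\subset T^t_y\calX$. For each piece and each $I$, countably many of the neighborhoods in Proposition~\ref{prop:whitney} cover the part of the graph where $I$ is active. This gives~\eqref{eq:lsc}.

Let $W$ be the set of all limits of $v_k\in\Pi_\calX f(y_k,t)$ with $y_k\to x(t)$. By~\eqref{eq:bound}, $W$ is compact and $K[\Pi_\calX f](x(t),t)=\co W$. By~\eqref{eq:lsc} and continuity of $f$, the set $W$ lies in the closed ball with center $f(x(t),t)$ and radius $\|\dot x(t)-f(x(t),t)\|$. Since $\dot x(t)\in\co W$ is an extreme point of this ball, it belongs to $W$. \qed

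\section{Application to Power Systems}\label{sec:ps}
Consider the two-bus model of~\cite{HSBHD}, with state $(p^G,q^G,v,\theta)$, load $p^L(t)$, and power flow equations
\[ p^G-p^L(t)=v\sin\theta,\qquad q^G=v^2-v\cos\theta . \]
The voltage regulator has three regimes: $v=1$ with $\underline q\le q^G\le\overline q$; $q^G=\underline q$ with $v\ge1$; and $q^G=\overline q$ with $v\le1$. We assume $\underline q>-1/4$, and we add the limits $\underline p\le p^G\le\overline p$, $|\theta|\le\overline\theta$ and $v\ge\underline v$, where $0<\underline v<1$. The domain is then a union of three bounded sets of the form~\eqref{eq:basic}.

In the local coordinates $(e,s)=(v\cos\theta,v\sin\theta)$, the equalities of each regime have full rank and define a circle. It is $e^2+s^2=1$ in the first regime and $(e-\frac12)^2+s^2=q^G+\frac14$ in the other two. On this circle, each active inequality is a non-constant affine function of $(e,s)$, up to a non-vanishing factor. A line meets a circle with multiplicity at most two. Hence the three pieces have order $2$ for every load profile of class $C^{1,1}$. By Theorem~\ref{thm:main}, solutions exist for all future times, from all initial conditions and for all vector fields, exactly when there is no dead end.

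The criterion separates two events with the same rank deficiency. Let $s^*$ be a local maximum of the transferred power $s$, attained in the interior of one of the arcs. Suppose first that $\overline p-p^L(t)$ falls through $s^*$ at non-zero speed. The feasible arc splits, its new endpoints recede like a square root of time, and the temporal tangent cone is empty at the moment of splitting. As in Example~\ref{ex:parabola}, this is not a dead end. Suppose instead that $\underline p-p^L(t)$ rises through $s^*$. Then the feasible arc shrinks to a point and disappears, and no controller can continue the trajectory.

In a general network with smooth load profiles, the same criterion applies whenever the constraints of each regime have finite type. We have not verified this property beyond the two-bus case.

\section{Conclusion}
For constraints of finite type, a bound on the contraction rate is not needed for the existence of Krasovskii solutions. The rate is integrable unless an isolated feasible point disappears, and in that case no feasible motion starts from that point. Infinite sensitivity alone therefore does not obstruct trajectories, although it may force unbounded velocities. Example~\ref{ex:spiral} shows that the criterion does not extend to all closed domains, and we have no characterization in that generality.

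\appendix

\subsection{Proof of Proposition~\ref{prop:key}}
We use two published results, together with standard facts on complex analytic sets~\cite{GLS}. The first result combines finite determinacy and versality for contact equivalence.

\begin{thm}[{\cite{Mat,Mar,Wall}}]\label{thm:versal}
Let $\Gamma(x,w)$ be $C^\infty$ near the origin with values in $\bbR^p$, and let $0$ be a zero of finite type of $\Gamma(\cdot,0)$. Let $Q$ be the Taylor polynomial of $\Gamma(\cdot,0)$ of any sufficiently high degree. Then there are polynomial maps $e_1,\dots,e_l$ and $C^\infty$ germs $A,\phi,\psi$ such that
\begin{gather*}
\Gamma(x,w)=A(x,w)\,\calQ(\phi(x,w),\psi(w)),\\
\calQ(x,u):=Q(x)+\textstyle\sum_iu_ie_i(x).
\end{gather*}
Here $A$ is an invertible matrix, $\phi(\cdot,w)$ is a local diffeomorphism, $\phi(0,0)=0$ and $\psi(0)=0$.
\end{thm}

\begin{thm}[{\cite[Sec.~1 and Thm.~1]{PR}}]\label{thm:PR}
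Consider a monic polynomial of degree $m$ whose complex coefficients are $C^{m-1,1}$ on a compact interval $J$. Its roots can be listed as $m$ continuous functions on $J$. These are absolutely continuous. For $1\le q<m/(m-1)$, the $L^q$ norms of their derivatives are bounded in terms of $m$, $q$, $J$ and a bound on the $C^{m-1,1}$ norms of the coefficients.
\end{thm}

Translate so that $x_0=0$, $t_0=0$ and $w(0)=0$, and apply Theorem~\ref{thm:versal}. The change of variables $\phi(x,w(t))$ is $C^1$ in $(x,t)$. It preserves zeros and their regularity, and it transforms $V_G$ by an invertible affine map that depends continuously on $(x,t)$. The conclusions of Propositions~\ref{prop:key} and~\ref{prop:whitney} are therefore invariant. (Before pulling back a curve $z_j$, project it onto a small closed ball.) We may thus assume that
\begin{equation}\label{eq:normal}
G(x,t)=\calQ(x,u(t)),\qquad u(0)=0,
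\end{equation}
with $u$ as smooth as $w$. Adding parameters if necessary, we take $e_1,\dots,e_p$ to be the constant unit vectors. For the rest of this subsection, $x$, $u$ and $a$ are allowed to be complex.

Let $\mathfrak m$ be the maximal ideal at $0$. By Nakayama's lemma, an ideal $\mathcal J$ has codimension at most $k$ if and only if $\mathcal J+\mathfrak m^{k+1}$ does. This is a lower bound on the rank of a matrix formed from finitely many Taylor coefficients. It is the same condition for real and complex, formal and convergent series. In particular, $Q$ inherits (A) or (B) if its degree is high enough. Moreover, the set of $a\in\bbC^n$ for which the ideal $\mathcal I_a$ of $Q$ has codimension at most $m$ is Zariski open. If it is non-empty, it has full measure.

Since $Q$ has finite type, there is $r>0$ such that all complex zeros of $Q$ with $0<\|x\|<2r$ are regular. Define the \emph{polar set} $P(a,u)$ as the set of $x\in\bbC^n$ with
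\[ \|x\|\le r,\quad\calQ(x,u)=0,\quad\operatorname{rank}\begin{bmatrix}\nabla_x\calQ(x,u)\\ a^T\end{bmatrix}\le p . \]
It consists of the degenerate zeros in the ball, together with the regular zeros at which $\nabla_x\calQ^T\lambda=a$ for some $\lambda\in\bbC^p$.

The pairs $(x,\lambda)$ with $Q(x)=0$ and $0<\|x\|<2r$ form a complex manifold of dimension $n$, possibly empty. By Sard's theorem, almost every $a$ is a regular value of $(x,\lambda)\mapsto\nabla Q(x)^T\lambda$ on this manifold. For such $a$, the non-zero points of $P(a,0)$ are isolated. Near the origin, $P(a,0)$ is then a countable analytic set, hence discrete, and $\mathcal I_a$ has finite codimension by the Nullstellensatz. In case (B), fix $m\ge2$ at least as large as one such codimension.

Call $a$ \emph{good} if it is a regular value as above and $\mathcal I_a$ has codimension at most $m$. In both cases, almost every $a\in\bbC^n$ is good and $u(\cdot)$ is $C^{m-1,1}$. The first lemma reduces the polar sets of good vectors to polynomials in one variable.

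\begin{lemma}\label{lem:monic}
For each compact set $\calA$ of good vectors there are $\rho,C_0,N_0>0$ with the following property. For every $a\in\calA$ there are at most $N_0$ monic polynomials of degree $m$, with coefficients holomorphic in $u$ and bounded by $C_0$ on $\|u\|<2\rho$, such that each coordinate of each point of $P(a,u)$ is a root of one of them.
\end{lemma}

\begin{proof}
By compactness it suffices to treat $(a,u)$ near $(a_1,0)$ for one good $a_1$. The set $P(a_1,0)$ is compact and discrete, hence finite. Any neighborhood of it contains $P(a,u)$ for $(a,u)$ close to $(a_1,0)$. We can therefore treat its points separately.

At a non-zero point, the square system $\calQ=0$, $\nabla_x\calQ^T\lambda=a$ has an invertible Jacobian in $(x,\lambda)$, because $a_1$ is a regular value. Near a regular zero, $\lambda$ is determined continuously by $(x,a,u)$. Hence the nearby polar point is unique and holomorphic in $(a,u)$. This gives polynomials of degree one, which we multiply by a power of the variable.

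At the origin, take the quotient of $\bbC\{x,a-a_1,u\}$ by the ideal generated by the components of $\calQ$ and the minors that define $P$. Setting $(a,u)=(a_1,0)$ leaves a vector space of dimension at most $m$. By the Weierstrass finiteness theorem, the quotient is generated by $m$ elements as a module over $\bbC\{a-a_1,u\}$. Applying Cayley--Hamilton to multiplication by $x_i$ gives a monic polynomial of degree $m$ in $x_i$ that belongs to the ideal. It vanishes at all polar points near the origin.
\end{proof}

The second lemma bounds the speed in all normal directions, good or not, by an average. Let $\bbD$ be the closed unit ball of $\bbC^n$. Fix a compact set $\calA\subset2\bbD$ of good vectors with
\begin{equation}\label{eq:vol}
\vol(2\bbD\setminus\calA)\le\tfrac14\vol\bbD .
\end{equation}

\begin{lemma}\label{lem:mean}
Let $H,b:\bbC^n\to\bbC^p$ be polynomial maps such that all zeros of $H$ with $\|x\|\le r$ are regular. Put
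\[ F(a):=\{(x,\lambda)\,|\,\|x\|\le r,\ H(x)=0,\ \nabla H(x)^T\lambda=a\}. \]
Assume that $|\lambda^Tb(x)|\le C\|a\|$ whenever $(x,\lambda)\in F(a)$ and $\|x\|=r$. Let $\Psi(a)$ be the maximum of $C\|a\|$ and of all $|\lambda^Tb(x)|$ with $(x,\lambda)\in F(a)$. Then
\[ \sup_\bbD\Psi\le\frac2{\vol\bbD}\int_\calA\Psi . \]
\end{lemma}

\begin{proof}
By regularity and compactness, $\|\lambda\|$ is at most a constant times $\|a\|$ on $F(a)$. Thus $\Psi$ is locally bounded and upper semicontinuous. It is also positively homogeneous of degree one.

Fix $a_0,a_1\in\bbC^n$ and consider the compact set
\[ Y:=\{(x,\lambda,\zeta)\,|\,\zeta\in\bbC,\ |\zeta|\le1,\ (x,\lambda)\in F(a_0+\zeta a_1)\}. \]
Let $\pi$ be a polynomial with $\re\pi(\zeta)\ge\Psi(a_0+\zeta a_1)$ for $|\zeta|=1$. By the maximum principle, $\re\pi(\zeta)\ge C\|a_0+\zeta a_1\|$ for $|\zeta|\le1$. Hence, for $|\omega|=1$, the function
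\[ \Phi(x,\lambda,\zeta):=\re\big(\omega\lambda^Tb(x)-\pi(\zeta)\big) \]
is non-positive at all points of $Y$ with $|\zeta|=1$ or $\|x\|=r$.

Near any other point, $Y$ is defined by $n+p$ holomorphic equations in $n+p+1$ unknowns. It therefore contains a non-constant holomorphic disc centered at that point. Along this disc $\Phi$ is harmonic, while the circle means of $\|(x,\lambda,\zeta)\|^2$ strictly exceed its value at the center. So, for $\epsilon>0$, the function $\Phi+\epsilon\|(x,\lambda,\zeta)\|^2$ cannot attain its maximum over $Y$ at such a point. Letting $\epsilon\to0$ gives $\Phi\le0$ on $Y$.

Taking $\zeta=0$ and varying $\omega$, we get $\Psi(a_0)\le\re\pi(0)$, and $\re\pi(0)$ is the mean of $\re\pi$ on the unit circle. A bounded upper semicontinuous function on the circle is a decreasing limit of continuous functions, and these are uniform limits of real parts of polynomials. Consequently,
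\[ \Psi(a_0)\le\int_0^1\Psi(a_0+e^{2\pi i\vartheta}a_1)\,d\vartheta . \]
Averaging over $a_1\in\bbD$ shows that $\Psi(a_0)$ is at most the mean of $\Psi$ over $a_0+\bbD$.

Let $M:=\sup_\bbD\Psi<\infty$. For $a_0\in\bbD$ we have $a_0+\bbD\subset2\bbD$, and $0\le\Psi\le2M$ on $2\bbD$. By~\eqref{eq:vol},
\[ M\le\frac1{\vol\bbD}\int_\calA\Psi+\frac M2 . \qedhere \]
\end{proof}

It remains to bound the speed of the polar points by Theorem~\ref{thm:PR}, and to remove the regularity assumption of Lemma~\ref{lem:mean} by a small complex shift.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Take $\rho$ from Lemma~\ref{lem:monic}. Decrease it so that all zeros of $\calQ(\cdot,u)$ with $\|x\|=r$ and $\|u\|\le\rho$ are regular. Let $U=\{x\in\bbR^n\,|\,\|x\|<r\}$, and choose $J$ such that $\|u(t)\|\le\rho/2$ on $J$. For $c\in\bbC^p$ with $\|c\|\le\rho/2$, we have $G(x,t)-c=\calQ(x,u_c(t))$, where $u_c:=u-(c,0)$ satisfies $\|u_c\|\le\rho$.

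Let $a\in\calA$ and substitute $u_c(t)$ into the polynomials of Lemma~\ref{lem:monic}. By Cauchy's estimates, their coefficients are bounded in $C^{m-1,1}(J)$, uniformly in $a$ and $c$. Apply Theorem~\ref{thm:PR} and form all $n$-tuples of roots. We obtain a family $\mathcal Z(a,c)$ of at most $(mN_0)^n$ absolutely continuous curves $z:J\to\bbC^n$ such that
\begin{equation}\label{eq:curves}
P(a,u_c(t))\subset\{z(t)\,|\,z\in\mathcal Z(a,c)\},\quad\|\dot z\|_{L^q}\le C_q
\end{equation}
for all $t\in J$ and $1\le q<m/(m-1)$. The constant $C_q$ does not depend on $a$ or $c$. Degenerate zeros are polar for every $a$, so the real parts of the curves in one family $\mathcal Z(a,0)$ satisfy (i). If $p>n$ there are no regular zeros, and we are done.

Let $p\le n$. The pairs $(t,c)$ for which $G(\cdot,t)-c$ has a degenerate zero with $\|x\|\le r$ form a compact set. By Sard's theorem its section at each $t$ is null. By Fubini's theorem there are $c_k\to0$, with $\|c_k\|\le\rho/2$, and relatively open sets $J_k\subset J$ of full measure such that $G(\cdot,t)-c_k$ has no such zero for $t\in J_k$.

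For $t\in J_k$, apply Lemma~\ref{lem:mean} with $H=G(\cdot,t)-c_k$ and $b=\nabla_tG(\cdot,t)$. By the choice of $\rho$ and the boundedness of $\dot u$, the constant $C$ can be taken independent of $k$ and $t$. Denote the resulting function by $\Psi_k(a,t)$, and put $M_k(t):=\sup_{a\in\bbD}\Psi_k(a,t)$. These functions are upper semicontinuous on $\bbC^n\times J_k$ and $J_k$, respectively, hence measurable.

Fix $a\in\calA$ and $z\in\mathcal Z(a,c_k)$. Almost every point of the set $\{t\,|\,G(z(t),t)=c_k\}$ is a non-isolated point at which $z$ is differentiable. At such a point $\nabla_xG\,\dot z+\nabla_tG=0$. If moreover $\nabla_xG^T\lambda=a$, then $\lambda^T\nabla_tG=-a^T\dot z$. By~\eqref{eq:curves} and $\|a\|\le2$, it follows that
\[ \Psi_k(a,t)\le2C+2\sum_{z\in\mathcal Z(a,c_k)}\|\dot z(t)\| \]
for almost every $t$. Lemma~\ref{lem:mean} and Minkowski's integral inequality now give
\[ \|M_k\|_{L^q}\le\frac2{\vol\bbD}\int_\calA\|\Psi_k(a,\cdot)\|_{L^q}\,da\le C_q', \]
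with $C'_q$ independent of $k$. By Fatou's lemma, $\ell:=\liminf_kM_k$ belongs to $L^q(J)$ for all $1\le q<m/(m-1)$.

Finally, let $t\in\bigcap_kJ_k$, and let $x\in U$ be a regular zero of $G(\cdot,t)$. By the implicit function theorem there are complex points $x_k\to x$ with $G(x_k,t)=c_k$ for large $k$. Let $v_k$ be the least-norm solution of $\nabla_xG\,v+\nabla_tG=0$ at $(x_k,t)$. Its complex conjugate has the form $\bar v_k=\nabla_xG^T\lambda_k$. Therefore
\[ \|v_k\|^2=-\lambda_k^T\nabla_tG\le\Psi_k(\bar v_k,t)\le M_k(t)\|v_k\| . \]
Since $\nabla_xG(x,t)$ has rank $p$, the $v_k$ converge to the least-norm solution at $(x,t)$, which is real. Hence $d(0,V_G(x,t))\le\ell(t)$, which is (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:whitney}}
We may assume~\eqref{eq:normal}, with $\|x\|<1$ and $\|u(t)\|<1$ on $U\times J$. Let $Z$ be the compact semialgebraic set of real $(x,u)$ with $\calQ(x,u)=0$, $\|x\|\le1$ and $\|u\|\le1$. Write $\operatorname{pr}(x,u)=u$. By~\cite[4.8]{DM}, there are finite Whitney stratifications of $Z$ and $\bbR^l$ such that $\operatorname{pr}$ maps each stratum of $Z$ submersively to a stratum of $\bbR^l$.

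The set of times at which $(x(t),u(t))$ lies in a given stratum has only countably many isolated points. Hence, for almost every $t$ under consideration, $(\dot x(t),\dot u(t))$ is tangent to the stratum $S$ through $(x(t),u(t))$. Fix such a $t$, and let $y_k\to x(t)$ be zeros of $G(\cdot,t)$. After passing to a subsequence, the points $(y_k,u(t))$ lie in one stratum $S'$, and its tangent spaces $T_k$ at these points converge to a space $T_\infty$. By Whitney's condition (a), $T_\infty$ contains the tangent space of $S$. So there are $\xi_k\in T_k$ with $\xi_k\to(\dot x(t),\dot u(t))$.

Both $S$ and $S'$ are mapped to the stratum containing $u(t)$. Thus $\operatorname{pr}$ maps every $T_k$, and also $T_\infty$, onto the tangent space of that stratum at $u(t)$. The restrictions of $\operatorname{pr}$ to the $T_k$ therefore have uniformly bounded right inverses on this space. Using them, we correct $\xi_k$ to vectors $(v_k,\dot u(t))\in T_k$ with $v_k\to\dot x(t)$. Since $\calQ$ vanishes on $S'$, we have $v_k\in V_G(y_k,t)$. As the sequence $y_k$ was arbitrary, the proposition follows. \qed

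\end{document}
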